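# The last iterate of Hedge in multiple-source adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-source adaptation, $k$ models, each with loss at most $\epsilon$ on its own domain, are combined into one predictor for all mixtures of the domains. The Hedge algorithm reaches loss $\epsilon+\delta$ by averaging many distribution-weighted ensembles. Its last iterate is a single ensemble and has performed well in experiments, but it has had no guarantee.

We determine the worst-case behavior of the individual iterates, assuming exact densities and expected losses. Let $\tau\ge1$ be the normalized length of the run, and let $R=\ln k+\tau$. For cross-entropy loss, vanishing learning rate and $\tau\le k$, the worst-case loss of the last iterate is
$$\epsilon\cdot\exp\big((\sqrt2+o(1))\sqrt{R\ln R}\big)\qquad(k\to\infty).$$
A short run therefore reduces the factor $k$ of uniform weights to $k^{o(1)}$, while a long run can exceed $k$. The upper bound also covers the Brier loss and randomized ensembles. For these losses, a damped form of the fixed-point iteration of Mansour, Mohri and Rostamizadeh keeps the factor $k^{o(1)}$ at all late times. For arbitrary convex losses, the factor after a short run is $\sqrt k$ up to logarithms, and a thresholded update reduces it to $O(\log^2k)$.

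## 1 Introduction

Mansour, Mohri and Rostamizadeh [12] showed that models trained on separate domains can be combined, without retraining, into one that is accurate on every mixture of those domains. Their predictor $h_z$ is specified by a single weight vector $z$. The proof uses Brouwer's theorem and gives no efficient way to find $z$.

The paper [1] proposes to run Hedge [10] on the weights. A regret bound shows that the *average* of the resulting ensembles has loss at most $\epsilon+\delta$. That average is in general not of the form $h_z$, and the bound does not control the worst-domain loss of any one iterate. Yet the last iterate gives the best results in the digit experiments of [1]. That paper also points out that the behavior of the fixed-point map of [12] under iteration is unknown.

We study these iterates directly. Our main theorem shows that, for standard classification losses, Hedge makes its current ensemble good on all domains at once, up to a factor $k^{o(1)}$. This needs no assumption on how the domains overlap, and the weights need not converge. The guarantee weakens as the run gets longer. A matching construction shows that both the factor and its deterioration are real, including the leading constant in the exponent.

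## 2 Preliminaries

**Problem setup** There are source distributions $D_1,\dots,D_k$, a common labeling function $f$, a nonnegative loss $\ell$, and models $h_1,\dots,h_k$ satisfying
$$L_{D_i}(h_i):=\mathbb E_{x\sim D_i}\,\ell(h_i(x),f(x))\le\epsilon ,$$
where $\epsilon>0$. For $w\in\mathbb R^k_{\ge0}$, write $D_w=\sum_iw(i)D_i$ and $|w|=\sum_iw(i)$. For $F\subseteq[k]$, write $w(F)=\sum_{i\in F}w(i)$. Inequalities between vectors are coordinatewise. The target is $D_\lambda$ for an unknown $\lambda$ in the simplex $\Delta_k$.

**Distribution-weighted adaptation** A vector $w>0$ defines the ensemble
$$h_w(x)=\sum_{j=1}^k\frac{w(j)D_j(x)}{D_w(x)}\,h_j(x),$$
which does not change when $w$ is rescaled. We measure its losses in units of $\epsilon$:
$$a_i(w)=\frac{L_{D_i}(h_w)}{\epsilon},\qquad a^*(w)=\max_ia_i(w)=\max_{\lambda\in\Delta_k}\frac{L_{D_\lambda}(h_w)}{\epsilon}.$$
We call $a^*(w)$ the *factor* of $w$. For a convex loss, [12] shows that
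$$\sum_iw(i)\,a_i(w)\le|w|. \tag{1}$$
Uniform weights thus have factor at most $k$. This order is attained for small $\epsilon$ and absolute loss: concentrate one source on a point where every other source has mass $\epsilon$ and an incorrect model.

## 3 Related works

**Multiple-source adaptation.** The difference-of-convex methods of [11, 7] search for a single weight vector, but they are only guaranteed to reach a stationary point. Recent work studies robust gates for generative models [8] and weights chosen by an information-theoretic convex program [14]. Neither analyzes the iterates considered here.

**Learning in games.** The iterates of multiplicative weights can move away from equilibrium even in zero-sum games [3]. Their continuous-time limit can approximate essentially arbitrary dynamics [2]. A guarantee for one iterate therefore needs more than a regret bound.

**Price adjustment.** For a linear loss, $(a_i(w))_i$ has the form of the demand in a Leontief exchange economy, with sources as goods and inputs as traders. Hedge is then a multiplicative price adjustment. Such processes converge in Leontief markets with fixed budgets [4]. In exchange economies, price adjustment can cycle [13], and equilibria encode two-player games [6]. We do not use these results.

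### 3.1 Technical priors and our contributions

We take inequality (1) from [12] and Algorithm 1 from [1]. Our upper bound follows the pattern of De Giorgi's iteration from regularity theory [9], which bounds the sizes of successive exceptional sets on shrinking windows. Doubling the weights of violated constraints, as in Algorithm 2, is familiar from Clarkson [5]. Our contributions are:

1. A last-iterate bound for the unmodified algorithm of [1], for losses with a doubling property (Theorem 4.1).
2. Matching lower bounds for the last and the best iterate, for cross-entropy and absolute loss (Theorem 4.2).
3. A bound that is uniform in time for the damped fixed-point iteration, under the same doubling property (Theorem 4.5).
4. Nearly tight bounds for short runs with general convex losses, and a modified update with factor $O(\log^2k)$ (Theorems 4.6 and 4.7).

These results are asymptotic in $k$, and we have not optimized the constants. The lower bounds use very small $\epsilon$, and their instances depend on the length of the run. As in the analysis of [1], densities and expected losses are exact.

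## 4 The Iterates of Hedge

Algorithm 1 is the algorithm of [1], except that it returns its current ensemble in place of the average.

> **Algorithm 1: Hedge, last iterate**
>
> **Input:** models $h_1,\dots,h_k$; learning rate $0<\beta\le\frac12$; loss bound $\rho$; number of rounds $T$
>
> Set $w_0(i)=1$ for all $i$.
>
> **for** $t=0,\dots,T-1$: set $w_{t+1}(i)=w_t(i)\exp\big(\beta L_{D_i}(h_{w_t})/\rho\big)$ for all $i$.
>
> **Output:** $h_{w_T}$

Define the *step size* $\gamma=\beta\epsilon/\rho$ and the *horizon* $\tau=\gamma T$. The update multiplies $w_t(i)$ by $e^{\gamma a_i(w_t)}$. The tuning of [1], namely $T=4\rho^2\ln k/\delta^2$ and $\beta=\sqrt{\ln k/T}$, gives $\tau=2(\epsilon/\delta)\ln k$.

The first two assumptions are those of [1].

**Assumption 1 (Bounded loss):** $L_{D_i}(h_w)\le\rho$ for all $i$ and $w$. We take $\rho\ge\epsilon$.

**Assumption 2 (Convex loss):** $\ell$ is convex in the prediction.

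**Assumption 3 (Doubling loss):** There is a constant $\kappa\ge1$ such that, for every label $y$, all predictions $u_1,\dots,u_k$, and all nonzero vectors $0\le c\le c'\le2c$,
$$\ell\Big(\frac{\sum_jc'(j)u_j}{|c'|},y\Big)\le\kappa\,\ell\Big(\frac{\sum_jc(j)u_j}{|c|},y\Big).$$

Assumption 3 holds for the usual losses on probability vectors.

- **Cross-entropy** equals $\ln(1+P/Q)$, where $P=\sum_jc(j)(1-u_j(y))$ and $Q=\sum_jc(j)u_j(y)$. Passing to $c'$ at most doubles $P/Q$, so $\kappa=2$.
- A **nonnegative linear loss** has $\kappa=2$. This covers absolute loss on $[0,1]$ with binary labels. It also covers any nonnegative loss, including the 0-1 loss, when the ensemble follows one model drawn according to its weights.
- The **Brier loss** has $\kappa=4$, since the error in each coordinate is nonnegative and linear.

For $R\ge1$, put
$$\Psi(R)=B^3\exp\big(\sqrt{2R\ln B}\big),\qquad B=200\kappa R .$$
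For fixed $\kappa$, we have $\Psi(R)=\exp\big((\sqrt2+o(1))\sqrt{R\ln R}\big)$.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold and $\tau\ge1$. Then, for every $\lambda\in\Delta_k$, Algorithm 1 satisfies*
$$L_{D_\lambda}(h_{w_T})\le\epsilon\,\Psi\big(\ln k+(1+\beta)\tau\big).$$

**Theorem 4.2.** *Consider binary labels with cross-entropy or absolute loss. Fix $\zeta,C>0$, let $k$ be large enough, and let $1\le\tau\le k$. For every $\epsilon$ that is small enough in terms of these parameters, there are finite instances with $k$ sources and losses at most $1$ on which the following hold, for all $\beta\le\frac12$ and $\rho\ge1$, with $T=\lfloor\tau/\gamma\rfloor$.*

*(a) On the first instance, with $R=\ln k+\tau$,*
$$a^*(w_T)\ge\exp\big((\sqrt2-\zeta)\sqrt{R\ln R}\big).$$

*(b) If $\tau\le C\ln k$, then on the second instance every $0\le t\le T$ satisfies*
$$a^*(w_t)\ge\exp\big((\sqrt2-\zeta)\sqrt{\ln k\ln\ln k}\big).$$

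For these two losses, the theorems have three consequences.

- **Last iterate.** If $1\le\tau\le k$ and $\beta\tau=o(R)$, its worst-case factor is $\exp((\sqrt2+o(1))\sqrt{R\ln R})$.
- **Stopping time.** The factor is $k^{o(1)}$ when $1\le\tau=o(\ln^2k/\ln\ln k)$. This includes the tuning of [1] with $\delta$ a constant multiple of $\epsilon$. For $\ln^2k\le\tau\le k$, the factor can exceed $k$, so the last iterate can be worse than the first.
- **Best iterate.** For $1\le\tau=O(\ln k)$, its worst-case factor is $\exp((\sqrt2+o(1))\sqrt{\ln k\ln\ln k})$. The upper bound follows by applying Theorem 4.1 at round $\lceil1/\gamma\rceil$.

The rate has a simple explanation. A source's loss is the growth rate of its log-weight, and the total growth is at most about $R$. A large loss must therefore have appeared recently, which requires other weights to have grown quickly. Each link in such a chain can multiply the growth rate by about $R$. By (1), however, the $n$-th link divides the total weight involved by about $R^n$. The chain ends when $R^{n^2/2}\approx e^R$, at a loss of about $R^n$.

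We prove Theorem 4.1 below and Theorem 4.2 in Appendix A. The first lemma refines (1) by tracking the loss caused by part of the weight. For $0\le v\le w$ with $w>0$, define
$$S_i(v;w)=\frac1\epsilon\,\mathbb E_{x\sim D_i}\sum_j\frac{v(j)D_j(x)}{D_w(x)}\,\ell(h_j(x),f(x)).$$
This quantity is nondecreasing in $v$.

**Lemma 4.3.** *Under Assumption 2, we have $a_i(w)\le S_i(w;w)$. Moreover,*
$$\sum_iw(i)S_i(v;w)\le|v|, \tag{2}$$
$$a_i(w)\le a_i(u)+S_i(w-u;w)\qquad\text{for }0<u\le w. \tag{3}$$

*Proof.* On the left of (2), the factor $\sum_iw(i)D_i(x)$ cancels the denominator. What remains is $\sum_jv(j)L_{D_j}(h_j)/\epsilon\le|v|$. For (3), write $h_w$ as the convex combination
$$h_w(x)=\frac{D_u(x)}{D_w(x)}h_u(x)+\sum_j\frac{(w(j)-u(j))D_j(x)}{D_w(x)}h_j(x).$$
Apply convexity, and use $D_u\le D_w$ and $\ell\ge0$. The first claim is convexity applied to the definition of $h_w$. □

The next lemma is stated for a general update so that it also covers the fixed-point iteration.

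**Lemma 4.4.** *Suppose Assumptions 2 and 3 hold. Let $\gamma>0$, $R\ge1$ and $T\ge\lfloor1/\gamma\rfloor$. Let $w_0,\dots,w_T$ be positive vectors with $|w_T|\le e^R\min_iw_0(i)$ and $\gamma a^*(w_T)\le1$. Suppose that, for all $i$ and all $t<T$,*
$$e^{\gamma a_i(w_t)/4}\le\frac{w_{t+1}(i)}{w_t(i)}\le1+4\gamma\big(1+a_i(w_t)\big). \tag{4}$$
*Then $a^*(w_T)\le\Psi(R)$.*

*Proof.* Let $N=\lceil\sqrt{2R/\ln B}\,\rceil+1$. It suffices to show that $a^*(w_T)\le B^{N+1}$. For $0\le n\le N$, define
$$m_n=\lfloor B^{-n}/\gamma\rfloor,\qquad T_n=T-m_n,\qquad F_n=\{j:\ w_T(j)>2w_{T_n}(j)\}.$$
Thus $F_n$ contains the sources whose weights more than double in the last $m_n$ rounds.

If $m_N=0$, then $a^*(w_T)\le1/\gamma<B^N$ and we are done. Otherwise $B^{-n}/2\le\gamma m_n\le B^{-n}$ for all $n\le N$. By the left side of (4), the weights are nondecreasing and
$$\gamma\sum_{t<T}a_i(w_t)\le4R\qquad\text{for every }i. \tag{5}$$

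We claim that
$$w_T(F_{n+1})\le B^{-n}\,w_T(F_n)\qquad(0\le n<N). \tag{6}$$
Fix $n<N$ and a source $i$. Since $\gamma(m_n-m_{n+1})\ge B^{-n}/4$, inequality (5) gives a round $s\in[T_n,T_{n+1})$ with $a_i(w_s)\le16RB^n$.

For $t\in[T_{n+1},T)$, let $u$ agree with $w_s$ on $F_n$ and with $w_t$ elsewhere. Then $u\le w_t$, and the definition of $F_n$ gives $w_s\le u\le2w_s$. Applying Assumption 3 at each $x$ yields $a_i(u)\le\kappa a_i(w_s)$. Hence, by (3),
$$a_i(w_t)\le16\kappa RB^n+\sigma_t(i),\qquad\text{where }\sigma_t(i)=S_i(w_t\mathbf 1_{F_n};w_t).$$
The round $s$ depends on $i$, but the vector $w_t\mathbf 1_{F_n}$ does not. So (2) gives
$$\sum_iw_t(i)\sigma_t(i)\le w_t(F_n)\le w_T(F_n). \tag{7}$$

By the right side of (4),
$$w_{t+1}(i)\le(1+68\gamma\kappa RB^n)\,w_t(i)+4\gamma\,w_t(i)\sigma_t(i).$$
Over $m_{n+1}$ rounds, the first factor compounds to at most $\exp(68\kappa R/B)<3/2$. Therefore
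$$w_T(i)\le\tfrac32\,w_{T_{n+1}}(i)+6\gamma\sum_{t=T_{n+1}}^{T-1}w_t(i)\sigma_t(i).$$
For $i\in F_{n+1}$, the first term on the right is below $\frac34w_T(i)$. Move it to the left, sum over $i\in F_{n+1}$, and use (7):
$$w_T(F_{n+1})\le24\gamma m_{n+1}\,w_T(F_n)\le24B^{-n-1}w_T(F_n).$$
Since $B\ge24$, this proves (6).

Iterating (6) gives
$$w_T(F_N)\le B^{-N(N-1)/2}|w_T|<e^{-R}|w_T|\le\min_iw_T(i),$$
so $F_N$ is empty. For any $i$, inequality (5) gives $s\in[T_N,T)$ with $a_i(w_s)\le8RB^N$. Now $w_s\le w_T\le2w_s$, so Assumption 3 gives $a_i(w_T)\le8\kappa RB^N\le B^{N+1}$. □

*Proof of Theorem 4.1.* Assumption 1 gives $\gamma a_i(w_t)\le\beta$. Since $e^x\le1+(1+\beta)x$ on $[0,\beta]$, condition (4) holds. The same inequality and (1) give
$$|w_{t+1}|\le\big(1+(1+\beta)\gamma\big)|w_t|. \tag{8}$$
Thus $|w_T|\le e^R$ for $R=\ln k+(1+\beta)\tau$, and Lemma 4.4 applies. □

### 4.1 The Damped Fixed-Point Iteration

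The map of [12], with smoothing parameter $\eta$, is
$$\phi(z)_i=\frac{z(i)L_{D_i}(h_z)+\eta/k}{\sum_jz(j)L_{D_j}(h_z)+\eta}.$$
The guarantee for Hedge deteriorates because the ratios between its weights can keep growing. Smoothing prevents this. With damping, the map therefore keeps a factor $k^{o(1)}$ indefinitely. We make no claim about the undamped iteration.

**Theorem 4.5.** *Suppose Assumptions 1–3 hold. Take $\eta=\epsilon$ and $0<\gamma\le\min\{\frac12,\epsilon/\rho\}$. Starting from uniform $z_0$, let $z_{t+1}=(1-\gamma)z_t+\gamma\phi(z_t)$. Then $a^*(z_t)\le\Psi(\ln 8k)$ for every $t\ge1/\gamma$.*

*Proof.* Put $\bar a_t=\sum_iz_t(i)a_i(z_t)$, which lies in $[0,1]$ by (1). Then $\phi(z_t)_i\ge1/(2k)$, and by induction $z_t(i)\ge1/(2k)$. The vectors $w_t=(1-\gamma)^{-t}z_t$ satisfy
$$\frac{w_{t+1}(i)}{w_t(i)}=1+\frac{\gamma}{1-\gamma}\cdot\frac{a_i(z_t)+1/(kz_t(i))}{1+\bar a_t}.$$
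This ratio lies between $1+\gamma a_i(z_t)/2$ and $1+2\gamma(a_i(z_t)+2)$. Since $\gamma a_i(z_t)\le1$, condition (4) follows.

Consider any window of $\lfloor1/\gamma\rfloor$ rounds. The total weight at its end is at most $2k(1-\gamma)^{-1/\gamma}\le8k$ times the smallest weight at its start. Apply Lemma 4.4 to the window ending at $t$. □

### 4.2 What If the Loss Is Only Convex?

Without Assumption 3, errors of different models can cancel, and a small change in the weights can undo the cancellation. A short run of Hedge still improves on uniform weights, but the factor is now polynomial.

**Theorem 4.6.** *Suppose Assumptions 1 and 2 hold and $\tau\ge1$. Then Algorithm 1 satisfies $a^*(w_T)\le4\sqrt{Re^R}$, where $R=\ln k+(1+\beta)\tau$. For bounded $\tau$, this is $O(\sqrt{k\ln k})$. For the hinge loss and all small enough $\epsilon$, there are instances with $a^*(w_T)=\Omega(\sqrt k)$ when $\rho=1$ and $T=\lceil1/\gamma\rceil$.*

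*Proof.* Let $d=\sqrt{Re^{-R}}\le1$. If $\gamma>d$, then $a^*(w_T)\le1/\gamma<\sqrt{Re^R}$. Otherwise put $m=\lfloor d/\gamma\rfloor$, so that $d/2\le\gamma m\le d$. Since $\ln w_T(i)\le R$, some $s\in[T-m,T)$ has $a_i(w_s)\le2R/d$. By (3), (2), the bound $w_T(i)\ge1$, and (8),
$$a_i(w_T)\le a_i(w_s)+|w_T|-|w_s|\le\frac{2R}d+\frac32de^R\le4\sqrt{Re^R}.$$
The lower bound is proved in Appendix B. □

A different update does much better, using the same loss evaluations. It raises a weight only when the corresponding loss exceeds a threshold, and it increases the threshold in stages.

> **Algorithm 2: Hedge with rising thresholds**
>
> **Input:** models $h_1,\dots,h_k$; the bound $\epsilon$
>
> Set $N=\lfloor\log_2k\rfloor+2$ and $w(i)=1$ for all $i$.
>
> **for** stage $s=1,\dots,N$, **repeat** $N$ times: evaluate $h_w$ on every source, then double $w(i)$ for every $i$ with $a_i(w)>3Ns$.
>
> **Output:** $h_w$

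**Theorem 4.7.** *Under Assumption 2 alone, Algorithm 2 runs for $N^2$ rounds and returns a single ensemble with $L_{D_\lambda}(h_w)\le3N^2\epsilon$ for every $\lambda\in\Delta_k$.*

*Proof.* Let $M_s$ be the total weight added in stage $s$, and put $M_0=k$. We show by induction that $M_s\le M_{s-1}/2$.

Let $v$ be the weight vector at the start of stage $s-1$, with $v=0$ if $s=1$. We first check that every vector $w$ evaluated in stage $s$ satisfies
$$a_i(w)\le3N(s-1)+S_i(w-v;w).$$
For $s=1$, this is Lemma 4.3. For $s>1$, the induction hypothesis bounds the total weight after stage $s-1$ by $2k<2^N$. So source $i$ was not doubled in every round of that stage. Some $u$ with $v\le u\le w$ therefore had $a_i(u)\le3N(s-1)$, and (3) gives the inequality.

A source doubled at $w$ thus has $S_i(w-v;w)>3N$. By (2), such sources have total weight at most $(M_{s-1}+M_s)/(3N)$. Summing over the $N$ rounds gives $M_s\le(M_{s-1}+M_s)/3$, which completes the induction.

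It follows that $M_N\le k2^{-N}<1$. Every doubling adds weight at least $1$, so nothing is doubled in the last stage. Hence $a^*(w)\le3N^2$. □

## A Proof of Theorem 4.2

We build a chain of *relay* sources. Each relay errs on a point that is important to the next one. A group of *blockers* dominates that point until just before time $\tau$, so the next relay's growing weight does little to reduce its own loss.

**Parameters.** Fix $\omega\in(0,\frac14)$ and let $k$ be large in terms of $\omega$. Part (b) requires horizons below $1$, so we set
$$R=\ln k+\max\{\tau,1\},\qquad A=64R,\qquad n=\Big\lfloor\sqrt{2(1-4\omega)R/\ln R}\Big\rfloor,$$
and allow any $\tau$ with $A^{-n}\le\tau\le k$. Let $j\in\{0,\dots,n\}$ satisfy $A^{j-1}<\max\{1,1/\tau\}\le A^j$. In part (a), $j=0$.

Put $q=\lfloor k/(2n+4)\rfloor\ge1$ and $r=1-2\omega$. For $j<m\le n+1$, define
$$\theta_m=\prod_{l=j+1}^mA^{-(l+1)},\qquad Y_m=\ln q+r\tau+\ln\theta_m .$$
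We have $\ln q+r\tau\ge(1-2\omega)R-O(\ln R)$. Also $-\ln\theta_m\le\frac12(n+3)^2\ln A=(1-4\omega+o(1))R$. Therefore
$$\omega R+2\le Y_m\le R. \tag{9}$$

**The instance.** Level $j$ consists of $q$ identical *drivers*. Each level $m=j+1,\dots,n+1$ has one relay and $q$ identical blockers. The *trigger* of level $m$ is relay $m-1$, or the group of drivers if $m=j+1$. This uses at most $k$ sources.

Every label is $1$. Every model assigns it probability $1$, except as follows.

- Each level $m>j$ has a point $x_m$. Its mass is $2b_m\epsilon$ under each trigger source, $\frac12$ under relay $m$, and $\theta_m/2$ under each blocker of level $m$. The trigger's models predict $\frac12$ there. The numbers $b_m\in(0,1/A]$ are chosen below and do not depend on $\epsilon$.
- Each group of $q$ identical sources has a private point where its models predict $\frac12$. Its mass is chosen to give loss $(1-\omega)\epsilon$ for drivers and $r\epsilon$ for blockers.

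All remaining mass, including that of unused sources, lies on a point where every model is correct. For small $\epsilon$, these are probability distributions. All losses are at most $\ln2<1$. Each in-domain loss is at most $\epsilon$, because $2/A\le\omega$.

**The limit system.** Let $e^{y_m}$ be the weight of relay $m$, and let $e^{y_j}$ be the total weight of the drivers. Let $W_m$ be the total weight of the blockers of level $m$. At $x_m$, the incorrect prediction has share
$$p_m=\frac{4b_m\epsilon\,e^{y_{m-1}}}{\theta_mW_m+e^{y_m}+4b_m\epsilon\,e^{y_{m-1}}}.$$
For either loss, the ensemble loses $p_m/2+O(p_m^2)$ there. Up to $O(\epsilon)$, uniformly on bounded sets of log-weights, the normalized loss of relay $m$ is thus
$$\alpha_m=\frac{b_me^{y_{m-1}}}{\theta_mW_m+e^{y_m}}.$$
Likewise, that of its blockers is $r+\theta_m\alpha_m$, and that of the drivers is $1-\omega$.

In log-weights, Algorithm 1 is therefore Euler's method for the smooth system
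$$\dot y_j=1-\omega,\qquad \dot y_m=\alpha_m,\qquad \frac{d}{dt}\ln W_m=r+\theta_m\alpha_m,$$
with step $\gamma\le\epsilon$ and an $O(\epsilon)$ perturbation of the vector field. The initial values are $y_j=\ln q$, $y_m=0$ and $W_m=q$. The solution exists for all time, since $0\le\alpha_m\le b_me^{y_{m-1}}$. As $\epsilon\to0$, the iterates and their normalized losses converge to those of this system, uniformly on bounded time intervals and uniformly in $\beta$ and $\rho$. It suffices to analyze the limit.

**Choice of $b_m$.** The system gives $W_m=qe^{rt+\theta_my_m}$. Given $y_{m-1}$, the function $y_m$ thus solves a scalar equation that involves no later level. The value $y_m(\tau)$ is continuous in $b_m$, vanishes at $b_m=0$, and tends to infinity with $b_m$. We choose the $b_m$ in order so that $y_m(\tau)=Y_m$. The bound $b_m\le1/A$ is verified below.

Set $Y_j=y_j(\tau)$ and $s_j=\max\{1,1/\tau\}$. For $m>j$, set $s_m=b_me^{Y_{m-1}-Y_m}$. Measure time backwards by $u=\tau-t\in[0,\tau]$, and let $g_m(u)=Y_m-y_m(\tau-u)$. This function is nonnegative and nondecreasing. For $m>j$,
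$$g_m'(u)=\alpha_m=\frac{s_m\,e^{-g_{m-1}(u)}}{e^{\theta_my_m-ru}+e^{-g_m(u)}}. \tag{10}$$
Since $0\le\theta_my_m\le1$, the denominator lies in $[e^{-ru},4]$. In particular, $g_m(u)\le e\,s_mu$ for $u\le1$. This last bound also holds for $m=j$.

**Lemma A.1.** *For $j<m\le n+1$:*

*(i) $\alpha_m\ge s_m/64$ whenever $u\le1/s_{m-1}$;*

*(ii) $\omega R/200\le s_m/s_{m-1}\le A$, and $b_m\le1/A$;*

*(iii) $y_m\le1$ whenever $u\ge R^{2/3}$.*

*Proof.* We use induction on $m$. By the earlier cases of (ii), $1/s_{m-1}\le1/s_j=\min\{1,\tau\}$. For $u\le1/s_{m-1}$, we then have $g_{m-1}(u)\le e$. So (10) gives $\alpha_m\ge s_me^{-e}/4\ge s_m/64$, which is (i).

Integrating (i) gives $R\ge Y_m\ge s_m/(64s_{m-1})$. Hence $s_m\le As_{m-1}\le A^m$. Since $Y_{m-1}-Y_m\ge(m+1)\ln A$, we also get $b_m\le1/A$.

It remains to prove the lower bound in (ii), together with (iii). We use $Y_m=\int_0^\tau\alpha_m\,du$.

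If $m=j+1$, then $g_j(u)=(1-\omega)u$, and (10) gives $\alpha_m\le s_me^{-\omega u}$. Thus $Y_m\le s_m\min\{\tau,1/\omega\}\le s_m/(\omega s_j)$. For large $k$, we have $Y_{j+1}\ge(1-2\omega-o(1))R\ge R/4$, which gives (ii). Statement (iii) is vacuous unless $\tau\ge R^{2/3}$. In that case $j=0$, and $y_m\le Ae^{-\omega R^{2/3}}/\omega\le1$ for $u\ge R^{2/3}$.

If $m\ge j+2$, split the integral into three ranges, some of which may be empty.

- For $u\le1/s_{m-2}$, statement (i) at level $m-1$ gives $g_{m-1}(u)\ge s_{m-1}u/64$. This range contributes at most $64e\,s_m/s_{m-1}$.
- For $1/s_{m-2}\le u\le R^{2/3}$, we have $g_{m-1}(u)\ge s_{m-1}/(64s_{m-2})\ge\omega R/12800$. This range contributes at most
$$R^{2/3}A^{n+1}\exp\big(R^{2/3}-\omega R/12800\big)\le1,$$
because $(n+1)\ln A=o(R)$.
- For $u\ge R^{2/3}$, statement (iii) at level $m-1$ gives $\alpha_m\le b_me^{y_{m-1}}\le e/A$. This range contributes at most $e\tau/A\le1$, which also proves (iii).

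Hence $Y_m\le64e\,s_m/s_{m-1}+2$. Together with (9), this proves (ii). □

Since $s_j>A^{j-1}$, statement (ii) gives $s_{n+1}\ge(\omega R/200)^n$. Also $s_n\le A^n$. By (i), throughout the time interval $[\tau-A^{-n},\tau]$,
$$\alpha_{n+1}\ge\frac1{64}\Big(\frac{\omega R}{200}\Big)^n=\exp\Big(\big(\sqrt{2(1-4\omega)}-o(1)\big)\sqrt{R\ln R}\Big). \tag{11}$$
Taking $\omega$ small in terms of $\zeta$, and then $\epsilon$ small, proves part (a).

For part (b), combine copies of the construction on disjoint supports. Each copy has $k'=\lfloor k^{1-\omega}\rfloor$ sources and its own horizon. The copies evolve independently under Algorithm 1.

All horizons at most $1$ share the same value of $A^{-n}$. Use that value as the first horizon, so that its interval in (11) begins at time $0$. Increase the horizon in steps of $k^{-\omega/2}$ until it passes $\tau$. All these horizons have $R=O(\ln k)$, so their intervals have length $k^{-o(1)}\ge k^{-\omega/2}$ and together cover $[0,\tau]$.

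There are $O(k^{\omega/2}\ln k)\le k^\omega$ copies, so at most $k$ sources are used. At every time, some copy satisfies (11) with $R\ge\ln k'$. Taking $\omega$ and then $\epsilon$ small proves part (b). □

## B The lower bound in Theorem 4.6

Let $\ell(u,y)=\max\{0,1-uy\}$, and let every label be $1$. Put $q=\lfloor(k-1)/2\rfloor$, $t_0=1-1/\sqrt q$ and $b=e^{t_0/2}$. Three groups of sources share a point $x$:

| Group | Number of sources | Mass at $x$ | Prediction at $x$ |
|---|---|---|---|
| 1 | $q$ | $\epsilon/4$ | $0$ |
| 2 | $q$ | $b\epsilon/4$ | $2$ |
| 3 | $1$ | $q\epsilon/4$ | $1$ |

Group 1 also has a private point of mass $\epsilon/2$ where it predicts $0$. All other mass lies on a point where every model predicts $1$. In-domain losses are at most $\epsilon$, and all losses are at most $1$.

Let $W_1,W_2,W_3$ be the total weights of the groups. The ensemble's loss at $x$ is
$$v=\frac{\max\{0,W_1-bW_2\}}{W_1+bW_2+qW_3}.$$
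The normalized losses of the three groups are $\frac12+\frac v4$, $\frac{bv}4$ and $\frac{qv}4$. These are Lipschitz in the log-weights. As in Appendix A, we may therefore pass to continuous time by letting $\epsilon\to0$.

Let $\xi=\ln(W_1/(bW_2))$. Up to time $t_0$ we have $v=0$, and $\xi(t_0)=0$. Afterwards,
$$\dot\xi=\tfrac12-\tfrac14(b-1)v\in\big[\tfrac13,\tfrac12\big].$$
Thus $v\le\tanh(\xi/2)\le(t-t_0)/4$, and $\ln W_3(1)\le q(1-t_0)^2/32=1/32$. Since $bW_2\ge q$, at time $1$ we get
$$v\ge\frac{e^\xi-1}{e^\xi+1+e^{1/32}}\ge\frac\xi4\ge\frac1{12\sqrt q}.$$
The source in group 3 then has normalized loss at least $\sqrt q/48=\Omega(\sqrt k)$. □
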